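\documentclass{amsproc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{fullpage,bm,amssymb,microtype}

\newcommand{\Datalog}{\text{\sf Datalog}}
\newcommand{\Name}{\text{\sf Datalog}^\circ}
\newcommand{\calT}{\mathcal T}
\newcommand{\calW}{\mathcal W}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{A Short Proof of Polynomial Convergence of Datalogo Programs over $p$-Stable Commutative Semirings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
$\Name$ generalizes $\Datalog$ by letting facts take values in a commutative semiring. Im, Moseley, Ngo and Pruhs showed that when the semiring is $p$-stable, iterative evaluation reaches a fixed point after polynomially many steps. Frisk et al.\ later lowered the bound to $(2p+2)n$, where $n$ is the output size. We give a proof of polynomial convergence that takes about a page and rests on an induction on the number of pumping steps used to build a parse tree. For every $p$-stable commutative semiring it gives the bound $(p+2)n^2$, which implies the theorem of Im et al. Under the same assumption, one further page gives $6(p+1)n$, which is the bound of Frisk et al.\ up to a factor of three.
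\end{abstract}

\maketitle

\section{Introduction}

Many computations in data analytics, shortest paths among them, combine recursion with aggregation. The language $\Name$ of Abo Khamis et al.~\cite{AK} expresses them by replacing the disjunction and conjunction of $\Datalog$ with the sum and product of a {\em commutative semiring}. A program is evaluated by starting from zero and applying its rules until nothing changes.

For $\Datalog$ this takes at most $n$ steps, where $n$ is the output size. Over a general semiring it may go on forever. It does stop when the semiring is {\em $p$-stable}, meaning that every geometric series stops changing after its term of degree $p$, but the bound proved in~\cite{AK} is exponential in $n$. The first polynomial bound for arbitrary programs is due to Im, Moseley, Ngo and Pruhs~\cite{IMNP}.

\smallskip \textbf{Our Contributions.}
We give a short, self-contained proof of the main theorem of~\cite{IMNP}, in the following stronger form.

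\begin{thm}\label{thm:main}
Let $\bm S$ be a $p$-stable commutative semiring, where $p\ge 0$. Suppose that $n$ ground IDB atoms ever become nonzero when a $\Name$ program $P$ is evaluated iteratively over $\bm S$ on a database $D$. Then the evaluation converges within $(p+2)n^2$ steps.
\end{thm}

\begin{cor}[{\cite[Theorem 1.1]{IMNP}}]\label{cor:imnp}
Suppose in addition that $p\ge1$, that $P$ and $D$ mention $\sigma\ge1$ semiring elements, and that every product in $P$ has at most $\lambda$ factors, where $\lambda\ge 1$. Then the number of steps is at most
$$\lceil p n(n+3)\cdot(\sigma (n(n+3)/2)\lg(\lambda+1)+4\sigma\lg\sigma+1)\rceil .$$
\end{cor}

The conditions $p,\sigma,\lambda\ge1$ are implicit in~\cite{IMNP}. In particular, at $p=0$ the displayed expression is $0$, while any nonempty output needs at least one step. Theorem~\ref{thm:main} covers $p=0$ as well.

Our contribution is the proof, as a better bound is already known~\cite{Frisk}. The method also reaches the optimal order of growth: Appendix~\ref{app:linear} proves the bound $6(p+1)n$ under the hypotheses of Theorem~\ref{thm:main}. The main text does not depend on the appendix.

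\smallskip \textbf{Related Works.}
The proof in~\cite{IMNP}, like an earlier one for linear programs~\cite{IMNPlin}, looks for a single element raised to a power above $p$ in the weight of a deep parse tree. Finding it takes a version of Parikh's theorem with depth bounds, a counting argument that shrinks the support of a linear representation, and an absorption lemma for linear sets. We use none of these three results.

The closest work is that of Frisk, Im, Koutris, Moseley, Ngo, Pruhs and Zhao~\cite{Frisk}. Their bound $(2p+2)n$ is within a factor of about two of the lower bound $(p+1)n-1$ from~\cite{AK}. They apply stability to a {\em sum} of cycle weights, so that a product of more than $p$ cycles is absorbed by the sequences of at most $p$ of them. This is also the algebraic step of our proof. Lemma~\ref{lem:squeeze} is their Squeeze Lemma, and Lemma~\ref{lem:absorb} is a form, for trees, of their Parallel Absorption and Absorption Transitivity lemmas.

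As they point out, this step cannot simply be repeated, because it may trade short cycles for long ones. Their solution, already for linear programs, arranges the cycles in a tree with levels, associates canonical walks with its subtrees, and runs a top-down replacement process with three cases. General programs require a further analysis. We instead measure a parse tree by the number of small pieces from which it can be built. Every piece then costs the same, and each use of stability lowers the cost. No hierarchy is needed, and linear and nonlinear programs are treated at once.

Building parse trees from small pieces, while watching which pieces bring in a new nonterminal, is a standard device in proofs of Parikh's theorem~\cite{Parikh,Kozen}, and it is used in~\cite{IMNP}. See Rubtsov~\cite{Rubtsov} for a version with pieces of linear depth.

\smallskip \textbf{Paper Organization.}
Section~\ref{sec:background} fixes notation, and Section~\ref{sec:overview} states the two lemmas that we need. They are proved in Sections~\ref{sec:build} and~\ref{sec:absorb} and combined in Section~\ref{sec:main}. Section~\ref{sec:conclusion} has closing remarks.

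\section{Background}\label{sec:background}

\subsection{Semirings}
In a {\em commutative semiring} $\bm S=(S,\oplus,\otimes,0,1)$, both $(S,\oplus,0)$ and $(S,\otimes,1)$ are commutative monoids, $\otimes$ distributes over $\oplus$, and $0\otimes a=0$ for all $a$. We write $ab$ for $a\otimes b$, and $k\cdot a$ for the sum of $k$ copies of $a$. Put $u^{(k)}=1\oplus u\oplus\cdots\oplus u^k$. The semiring is {\em $p$-stable} if $u^{(p)}=u^{(p+1)}$ for all $u\in S$. From now on $\bm S$ is commutative and $p$-stable. We say that $a$ {\em absorbs} $b$ if $a\oplus b=a$.

\begin{lmm}\label{lem:squeeze}
If $a$ absorbs $b\oplus c$, then $a$ absorbs $b$.
\end{lmm}
\begin{proof}
Stability of $1$ gives $(p+1)\cdot b=(p+2)\cdot b$. Hence
$$a=a\oplus(p+1)\cdot(b\oplus c)=a\oplus(p+1)\cdot(b\oplus c)\oplus b=a\oplus b.$$
\end{proof}

\subsection{Datalogo and its Grounding}
A $\Name$ program defines its output (IDB) predicates as sums of products of IDB and input (EDB) predicates. Instantiate the rules over the finite active domain, substitute the EDB values, and regard each ground IDB atom as a variable. An atom that is zero throughout the evaluation can be discarded, together with all products containing it, without affecting the other atoms. What remains is the {\em grounded immediate consequence operator} $\bm f=(f_1,\dots,f_n):S^n\to S^n$. Each $f_i$ is the sum of a finite list of {\em terms}
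$$c\,X_{j_1}\cdots X_{j_k}\qquad(c\in S,\ k\ge0)$$
in the variables $X_1,\dots,X_n$. The state after $q$ steps is the $q$-th iterate $\bm f^{(q)}(\bm 0)$, and the evaluation {\em converges within $q$ steps} if $\bm f^{(q)}(\bm 0)=\bm f^{(q+1)}(\bm 0)$. All our bounds are trivial when $n=0$, so we assume $n\ge1$.

\subsection{Parse Trees}
A {\em parse tree} is a finite ordered tree whose nodes are labeled by variables. A node labeled $X_i$ chooses a term $cX_{j_1}\cdots X_{j_k}$ from the list for $f_i$, and has $k$ children, labeled $X_{j_1},\dots,X_{j_k}$. These choices are part of the tree. The {\em weight} $Z(T)$ is the product of the coefficients chosen at the nodes of $T$. The {\em depth} of $T$ is the largest number of nodes on a path from the root to a leaf. Let $\calT^i_q$ be the finite set of parse trees with root label $X_i$ and depth at most $q$. We have the standard expansion (see~\cite{AK,EKL})
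\begin{equation}\label{eq:trees}
f_i^{(q)}(\bm 0)=\bigoplus_{T\in\calT^i_q}Z(T).
\end{equation}
Indeed, both sides are $0$ when $q=0$, and substituting the sums for $q$ into $f_i$ and multiplying out gives the sum for $q+1$.

\subsection{Wedges}
Let $A$ be a variable. An {\em $A$-wedge} $W$ is like a parse tree with root label $A$, except that one leaf other than the root, the {\em hole}, has label $A$ and chooses no term. The hole counts toward the depth and contributes nothing to $Z(W)$. The proper ancestors of the hole form the {\em spine}. The subtrees that branch off the path from the root to the hole are the {\em side trees}. The wedge is {\em primitive} if the root is the only spine node labeled $A$. It is {\em short} if it is primitive and has depth at most $n+1$.

To {\em insert} $W$ at a node $x$ labeled $A$ in a parse tree, put $W$ in place of the subtree at $x$, and put that subtree in place of the hole. This keeps the root label and adds the labels of $W$ to those present. By commutativity it multiplies the weight by $Z(W)$, whichever $x$ is used. Successive insertions at $x$ form a stack of wedges above $x$, with the first on top.

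Conversely, a node $x$ and a proper ancestor $x'$ with the same label delimit a wedge, with root $x'$ and hole at $x$. We {\em delete} it by putting the subtree at $x$ in place of the subtree at $x'$.

\section{Technical Overview}\label{sec:overview}

The proof has two ingredients. The first supplies the quantity on which we induct. An {\em $m$-step construction} of a parse tree obtains it from a parse tree of depth at most $n$ by $m$ successive insertions of short wedges.

\begin{lmm}\label{lem:build}
Every parse tree has an $m$-step construction for some $m\ge 0$. A tree with an $m$-step construction has depth at most $(m+1)n$.
\end{lmm}

Call a parse tree with root label $X_r$ {\em $q$-settled} if its depth is at most $q$ or its weight is absorbed by $f_r^{(q)}(\bm 0)$. By~\eqref{eq:trees}, step $q+1$ only adds the weights of the trees of depth $q+1$. So the evaluation converges within $q$ steps if every parse tree is $q$-settled. The second ingredient lets us trade $p+2$ wedges for at most $p+1$.

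\begin{lmm}\label{lem:absorb}
Let $R$ be a parse tree with root label $X_r$, let $x$ be a node of $R$ labeled $A$, and let $W_0,\dots,W_{p+1}$ be primitive $A$-wedges, not necessarily distinct. Suppose that inserting at $x$ any sequence of at most $p+1$ of these wedges, with repetitions allowed, gives a $q$-settled tree. Then $f_r^{(q)}(\bm 0)$ absorbs $Z(R)Z(W_0)\cdots Z(W_{p+1})$.
\end{lmm}

Fewer than $n$ steps of a construction can introduce a new label, and any of the other steps can be skipped. In a long construction, $p+2$ of these other steps insert wedges with the same root label. Lemma~\ref{lem:absorb} then reduces the tree to trees with shorter constructions.

\section{Building Trees from Short Wedges}\label{sec:build}

\begin{proof}[Proof of Lemma~\ref{lem:build}]
For the first claim we induct on the number of nodes of $T$. If $T$ has depth at most $n$, take $m=0$. Otherwise, some label repeats among the last $n+1$ nodes of a longest path from the root. Two consecutive occurrences of that label among these nodes delimit a primitive wedge. It has depth at most $n+1$, because the path is a longest one. Delete this short wedge, construct the smaller tree by induction, and insert the wedge again.

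For the second claim, inserting a short wedge at $x$ replaces the single node $x$ on a path from the root by at most $n+1$ nodes. So each step raises the depth by at most $n$.
\end{proof}

\section{Absorbing a Product of Wedges}\label{sec:absorb}

\begin{proof}[Proof of Lemma~\ref{lem:absorb}]
Renumber the wedges so that $W_0$ has the largest depth. Let $\calW$ be the set $\{W_1,\dots,W_{p+1}\}$, with duplicates removed, and put
$$F=f_r^{(q)}(\bm 0),\qquad z=Z(R)Z(W_0),\qquad u=\bigoplus_{W\in\calW}Z(W).$$
For each word $w$ over $\calW$ of length at most $p$, form $R_w$ from $R$ by inserting at $x$ the letters of $w$ in order, and then $W_0$. These trees are $q$-settled by hypothesis, and $\bigoplus_w Z(R_w)=zu^{(p)}$.

The trees $R_w$ are distinct, because $w$ can be read off from the subtree $t_w$ of $R_w$ at the position that $x$ had in $R$. To see this, let $t$ be that subtree for the empty word. If $w$ is nonempty, then $t_w$ properly contains $t$. By the choice of $W_0$, the tree $t$ is deeper than every side tree of every $W_i$. So by walking from the root of $t_w$, always to the child with the deepest subtree, we follow the spine of the first letter of $w$. That letter is primitive, so its hole is at the next node labeled $A$. This determines the first letter, and we repeat on the subtree at its hole until only $t$ remains.

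Each $R_w$ therefore either contributes its own summand to the expansion~\eqref{eq:trees} of $F$, or has a weight that can be added to $F$ without changing it. Hence $F=c\oplus zu^{(p)}$ for some $c\in S$, and stability gives
$$F=c\oplus zu^{(p+1)}=F\oplus zu^{p+1}.$$
When $zu^{p+1}$ is multiplied out, one of its summands is $zZ(W_1)\cdots Z(W_{p+1})$. By Lemma~\ref{lem:squeeze}, $F$ absorbs this summand.
\end{proof}

\section{Bounding the Number of Iterations}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q=(p+2)n^2$. We show by strong induction on $m$ that every tree $T$ with an $m$-step construction is $q$-settled. By Lemma~\ref{lem:build} this covers all parse trees. If $m<(p+2)n$, the same lemma shows that $T$ has depth at most $q$.

Suppose that $m\ge(p+2)n$. Call a step {\em idle} if its wedge contains only labels that are already in the tree. The initial tree has at least one of the $n$ labels, so at least $m-(n-1)>(p+1)n$ steps are idle. Hence there are $p+2$ idle steps whose wedges $W_0,\dots,W_{p+1}$ have the same root label $A$.

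Run the construction again, skipping these $p+2$ steps and inserting each remaining wedge at any node with the appropriate label. The skipped steps added no label, so at every stage the set of labels present is the same as in the original run. Thus each insertion is possible, and the final tree $R$ has a node $x$ labeled $A$. Moreover, $R$ has the same root label as $T$, and
$$Z(T)=Z(R)Z(W_0)\cdots Z(W_{p+1}).$$
We built $R$ in $m-(p+2)$ steps. Inserting at most $p+1$ of the $W_i$ at $x$ gives a tree built in at most $m-1$ steps, which is $q$-settled by induction. By Lemma~\ref{lem:absorb}, $T$ is $q$-settled.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:imnp}]
For $n,\sigma,\lambda\ge1$, the last factor in the stated bound is at least $3$. Since $p\ge1$, the bound is at least $3pn^2\ge(p+2)n^2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Over a $p$-stable commutative semiring, polynomial convergence follows from counting the insertions that build a parse tree. The argument never looks at the coefficients or at the number of children of a node, which is why $\sigma$ and $\lambda$ disappear from the bound. We do not recover the constant in the bound $(2p+2)n$ of~\cite{Frisk}. It would be interesting to do so with an equally short proof, and to decide whether $(p+1)n$ steps always suffice.

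\appendix

\section{A Linear Bound}\label{app:linear}

\begin{thm}\label{thm:linear}
Under the hypotheses of Theorem~\ref{thm:main}, the evaluation converges within $6(p+1)n$ steps.
\end{thm}

We first ignore multiplicities, as one does in commutative Kleene algebra~\cite{HK}, and then recover them with Lemma~\ref{lem:absorb}. Put $s=2(p+1)n$.

Write $a\preceq b$ if $a\oplus c=k\cdot b$ for some $c\in S$ and some integer $k\ge1$. This relation is transitive and is preserved by multiplication. Every summand of $b$ is $\preceq b$, and a sum of elements $\preceq b$ is again $\preceq b$. Stability and the identity $u^{(k+1)}=1\oplus uu^{(k)}$ give $u^{(k)}=u^{(p)}$ for $k\ge p$, so $u^k\preceq u^{(p)}$ for all $k\ge0$. By Lemma~\ref{lem:squeeze}, an element that absorbs $b$ absorbs every $a\preceq b$.

Call a wedge {\em thin} if its spine has at most $n$ nodes and its side trees have depth at most $n$. Regard a wedge of a tree $T$ as the set of its nodes other than the hole. Then every wedge of $T$ contains a thin one, namely any that is minimal under inclusion: a label repeated on its spine, or along a path in a side tree, would delimit a smaller wedge. Let $N(T)$ denote the set of labels in a tree or wedge $T$.

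\begin{lmm}\label{lem:upto}
Let $T$ be a parse tree with root label $X_r$. Let $y$ be a possibly empty product of weights of thin wedges whose root labels lie in $N(T)$. Then $Z(T)y\preceq f_r^{(s)}(\bm 0)$.
\end{lmm}

\begin{proof}
We prove this for all $y$ at once, by induction first on $|N(T)|$ and then on the number of nodes of $T$.

\smallskip\noindent\textbf{Case i: $T$ has depth at most $(p+1)n$.}
Let $u$ be the sum of the factors of $y$, so that $y\preceq u^{(p)}$. Each summand in the expansion of $Z(T)u^{(p)}$ is the weight of a tree obtained by inserting at most $p$ thin wedges at nodes of $T$. A path from the root of such a tree meets at most $(p+1)n$ nodes of $T$, at most $pn$ spine nodes, and at most one side tree. So the depth is at most $s$, and~\eqref{eq:trees} gives the claim.

\smallskip\noindent\textbf{Case ii: deleting some thin wedge $W$ from $T$ loses no label.}
Apply the induction hypothesis to the smaller tree and the product $Z(W)y$.

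\smallskip\noindent\textbf{Case iii: neither of the above holds.}
Some label $A$ occurs $p+2$ times on a path from the root, delimiting disjoint $A$-wedges $W_1,\dots,W_{p+1}$. Each $W_i$ contains a thin wedge, and hence, as Case ii fails, a label that occurs in $T$ only inside $W_i$. Let $R$ be $T$ with all the $W_i$ deleted. Distribute the factors of $y$ as $y=y_0y_1\cdots y_{p+1}$, so that the wedges in $y_0$ have root labels in $N(R)$ and those in $y_i$ have root labels in $N(W_i)$. With $u=\bigoplus_{i=1}^{p+1}Z(W_i)y_i$, we get
$$Z(T)y\preceq Z(R)y_0u^{p+1}\preceq Z(R)y_0u^{(p)}.$$
Each summand in the expansion of the right side has the form $Z(T')y'$. Here $T'$ arises from $R$ by at most $p$ insertions of wedges $W_i$, and $y'$ is a product of weights of thin wedges with root labels in $N(T')$. Some $W_i$ is unused, so $N(T')\subsetneq N(T)$, and the induction hypothesis applies.
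\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $T$ have root label $X_r$ and depth greater than $3s$. We must show that $F=f_r^{(3s)}(\bm 0)$ absorbs $Z(T)$. Fix a path $x_0,\dots,x_s$ starting at the root. The tree consists of $x_0,\dots,x_{s-1}$ and subtrees hanging from these nodes, one of which is rooted at $x_s$. Apply Lemma~\ref{lem:upto} with $y=1$ to each hanging subtree, and expand using~\eqref{eq:trees}. This gives $Z(T)\preceq\bigoplus_{T'}Z(T')$, where $T'$ ranges over the trees obtained by replacing each hanging subtree with one that has the same root label and depth at most $s$. It suffices to show that $F$ absorbs each $Z(T')$.

In $T'$, some label $A$ occurs at least $2p+3$ times among $x_0,\dots,x_s$. Consecutive occurrences delimit at least $2p+2$ disjoint primitive wedges, whose spines have at most $s=2(p+1)n$ nodes in total. At most $p$ of these spines have more than $2n$ nodes. So we can choose $p+2$ of the wedges, each with at most $2n$ spine nodes, and delete them to obtain a tree $R$.

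The last node $x$ labeled $A$ among $x_0,\dots,x_s$ survives in $R$. Inserting at most $p+1$ of the chosen wedges at $x$ gives a path of at most $s+2(p+1)n=2s$ nodes, with subtrees of depth at most $s$ hanging from it. Such a tree has depth at most $3s$. By Lemma~\ref{lem:absorb} with $q=3s$, $F$ absorbs $Z(T')$.
\end{proof}

\end{document}
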